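\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,float,algorithm,algpseudocode}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}

\newcommand{\da}{\mathtt{DA}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}

\title{A Quadratic Threshold in the Trade-off Between Instability\\ and Larger Improvements over Deferred Acceptance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic, Pareto-efficient school choice mechanisms that dominate Deferred Acceptance. Knipe and Ortega showed that if such a mechanism is setwise minimally unstable, then in the worst case it improves two of $n$ students when $n-1$ could gain. We prove that, for $n\ge5$, this remains true when the mechanism may create $\lfloor n^2/4\rfloor-4$ additional blocking pairs. The bound is tight up to an additive constant. More generally, for $3\le k\le n/10+1$, the worst-case number of additional blocking pairs needed to improve $k$ students, whenever that is feasible, lies between $\lfloor n^2/4\rfloor+\binom k2-4$ and $\lfloor n^2/4\rfloor+\binom k2$. A polynomial-time mechanism attains the upper bound. These results determine the best worst-case improvement ratio, up to a constant factor, for every budget of blocking pairs.
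\end{abstract}

\section{Introduction}
\label{sec:introduction}
Student-proposing Deferred Acceptance (DA) respects every priority, but it can leave students wishing to exchange their seats. Carrying out these exchanges creates blocking pairs, and different exchanges help different numbers of students. The best-known way of choosing among them is the Efficiency-Adjusted Deferred Acceptance mechanism (EADA) of \citet{kesten}, which under full consent reaches an efficient matching with an inclusion-minimal set of blocking pairs.

\citet{ko} identified a cost of this minimality. They define the \emph{improvement ratio} of a mechanism as the worst-case quotient of the number of students who could be improved together and the number it does improve. With $n$ students, no efficient mechanism that dominates DA has a ratio above $\frac{n-1}2$. Their main theorem says that every setwise minimally unstable one has exactly this ratio. In their construction, however, two additional blocking pairs suffice to improve $n-1$ students. Their theorem therefore leaves open whether a little extra instability solves the problem.

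In this paper, we give the designer a budget of $b$ blocking pairs beyond a minimal set and ask for the best improvement ratio $\rho^*(n,b)$ that she can guarantee. The theorem of Knipe and Ortega is the case $b=0$. The answer is governed by the number
\[
N=\lfloor n^2/4\rfloor .
\]

We first show that, for $n\ge5$, the ratio stays at exactly $\frac{n-1}2$ for every $b\le N-4$ (Theorem \ref{thm:impossibility}). There are problems in which one efficient improvement has a single blocking pair, while every efficient improvement that helps a third student has at least $N-2$.

We then show that larger budgets do help. For $2\le k\le n/10+1$, a polynomial-time mechanism improves at least $k$ students whenever this is feasible, and it creates at most $N+\binom k2$ blocking pairs that EADA does not (Theorem \ref{thm:possibility}). This holds for arbitrary quotas, preferences and priorities. For $k\ge3$ in this range, no mechanism can give the same guarantee with five fewer pairs (Theorem \ref{thm:tight}).

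Consequently, for $n\ge20$, the smallest budget that avoids the worst possible ratio is within $3$ of $N$, and
\[
\rho^*(n,b)=\Theta\!\left(\frac{n}{\sqrt{1+\max\{b-N,0\}}}\right)\qquad\text{for }0\le b\le\binom n2
\]
(Corollary \ref{cor:frontier}). In a large market, the best ratio thus falls from $\frac{n-1}2$ to less than $10$ as the budget rises from about $0.25n^2$ to about $0.255n^2$. It reaches one exactly at $b=\binom n2-2$ (Proposition \ref{prop:one}).

\paragraph{Outline.} Section \ref{sec:literature} reviews earlier work and Section \ref{sec:model} sets up the model. Section \ref{sec:results} states and proves the results. Section \ref{sec:conclusion} closes with open questions.

\section{Related Literature}
\label{sec:literature}

\paragraph{Minimally Unstable Improvements.}
EADA with full consent is efficient and weakly Pareto-dominates DA \citep{kesten}, and it can be computed in polynomial time (see also \citealp{tangyu}). No efficient matching has a set of blocking pairs strictly contained in that of EADA \citep{tangzhang,doganehlers}. \citet{doganehlers} also study comparisons that count blocking pairs, and \citet{afacan} compare the sets of students whose priorities are violated. These papers ask which mechanisms minimize instability. We ask what can be gained by departing from the minimum by a given amount.

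\paragraph{The Number of Students Improved.}
The closest paper is \citet{ko}, from which we take the improvement ratio and the device of setting a two-way exchange against a large improvement. Our Theorem \ref{thm:impossibility} strengthens their Theorem 2. They also exhibit a problem in which an efficient improvement helps more students than EADA with fewer blocking pairs, but this gives no better worst-case ratio. The first version of their paper proposes a mechanism that maximizes the number of students improved regardless of priorities. Proposition \ref{prop:one} gives the exact worst-case budget that any such mechanism needs.

\citet{oa} restrict whose priorities may be violated, instead of how many violations occur, and show that their restriction can conflict with efficiency. They enlarge the set of beneficiaries by solving maximum-weight assignment problems, and we use the same standard subroutine.

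\paragraph{Random Markets.}
\citet{ortega} find that in large i.i.d.\ random markets, efficient improvements over DA tend to benefit almost everyone. Our results concern the worst case, and our lower bounds use long preference lists.

\section{Model}
\label{sec:model}
A problem $P$ has a set $I$ of $n$ students and a finite set $S$ of schools. Student $i$ has a strict preference $\succ_i$ over $S$, with weak version $\succeq_i$. School $s$ has a quota $q_s$ and a strict priority order $\triangleright_s$. A null school $s_\emptyset\in S$ has unlimited capacity. A \emph{matching} $\mu$ gives each student $i$ a school $\mu_i$ and respects the quotas. It \emph{weakly Pareto-dominates} $\nu$ if $\mu_i\succeq_i\nu_i$ for all $i$, and \emph{Pareto-dominates} $\nu$ if in addition $\mu\ne\nu$. It is \emph{efficient} if no matching Pareto-dominates it.

At $\mu$, student $i$ \emph{desires} $s$ if $s\succ_i\mu_i$, and \emph{envies} $j$ if she desires $\mu_j$. If $i$ desires $s=\mu_j$ and $i\triangleright_s j$, then $(i,s)$ is a \emph{blocking pair} and $j$ is a \emph{violator} for it. The set of blocking pairs is $B(\mu)$. A matching is \emph{stable} if it has no blocking pair and every desired school is full. The DA matching $\da(P)$ is stable and weakly Pareto-dominates every stable matching \citep{gs}.

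\paragraph{Improvements over DA.}
Let $\cM(P)$ be the set of matchings that weakly Pareto-dominate $\da(P)$, and let $\cE(P)$ be the set of its efficient members. An \emph{efficiency adjustment} is a deterministic mechanism $M$ with $M(P)\in\cE(P)$ for all $P$. EADA, always taken with full consent, is an example. Write
\[
\cI(\mu)=\{i:\mu_i\succ_i\da_i(P)\},\qquad \cI^*(P)=\max_{\mu\in\cM(P)}|\cI(\mu)| .
\]
The maximum is attained in $\cE(P)$, because a Pareto improvement never shrinks $\cI(\mu)$. Let $\cP_n$ be the class of problems with $n$ students in which DA is inefficient. The \emph{improvement ratio} of an efficiency adjustment is
\[
\rho(M;n)=\max_{P\in\cP_n}\frac{\cI^*(P)}{|\cI(M(P))|}.
\]
An exchange involves at least two students, and some student is never improved \citep{tangyu}. Hence $\cI^*(P)\le n-1$ and $\rho(M;n)\le\frac{n-1}2$.

\paragraph{Budgets of Blocking Pairs.}
Call $\eta\in\cE(P)$ \emph{setwise minimal} if no $\eta'\in\cE(P)$ has $B(\eta')\subsetneq B(\eta)$. The EADA matching is setwise minimal.

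\begin{definition}
The \emph{excess instability} of $\mu\in\cE(P)$ is
\[
e(\mu)=\min\{|B(\mu)\setminus B(\eta)|:\eta\text{ is setwise minimal}\}.
\]
For an integer $b\ge0$, an efficiency adjustment $M$ is \emph{$b$-minimally unstable} on $\cP_n$ if $e(M(P))\le b$ for all $P\in\cP_n$. We denote by $\rho^*(n,b)$ the smallest improvement ratio of such a mechanism.
\end{definition}

We have $e(\mu)=0$ exactly when $\mu$ is setwise minimal, so $b=0$ covers the mechanisms in the theorem of \citet{ko}. For cardinal comparisons, let $\beta(P)=\min_{\eta\in\cE(P)}|B(\eta)|$. Student-optimality of DA gives $\beta(P)\ge1$ on $\cP_n$. Since $B(\mu)$ contains the blocking pairs of some setwise minimal matching,
\begin{equation}\label{eq:cardinal}
e(\mu)\le|B(\mu)|-\beta(P).
\end{equation}

\paragraph{Envy Digraphs.}
The digraph $G^\mu$ has an edge $i\to j$ when $i$ envies $j$ at $\mu$. \emph{Executing} a cycle gives each of its students the school of the next one. The following facts are standard; for part (a), see \citet{tangyu}.

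\begin{lemma}\label{lem:basic}
Let $\mu$ weakly Pareto-dominate a stable matching $\delta$.
\begin{enumerate}
\item[(a)] Each school has equally many students at $\mu$ and at $\delta$. Thus $\mu$ arises by executing disjoint cycles of $G^\delta$.
\item[(b)] Every violator $j$ at $\mu$ has $\mu_j\succ_j\delta_j$.
\item[(c)] If $\mu$ is efficient, then $G^\mu$ is acyclic. In that case, if a violator $j$ is chosen for each $(i,s)\in B(\mu)$, the map $(i,s)\mapsto\{i,j\}$ is injective.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A school that receives a new student is desired at $\delta$, and so is full at $\delta$. No enrollment can therefore rise, and the total is $n$. (b) Let $j$ be a violator for $(i,s)$. Student $i$ also desires $s$ at $\delta$, so stability gives $\delta_j\ne s=\mu_j$. (c) Executing a cycle of $G^\mu$ would be a Pareto improvement. In particular there is no mutual envy, so $\{i,j\}$ determines which student is envious and which school she desires.
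\end{proof}

\section{The Price of Larger Improvements}
\label{sec:results}
How many blocking pairs must a designer accept before her improvement ratio falls? Our first result shows that a budget of $N-4$ is no better than a budget of zero.

Our examples share the following conventions. There are students $i_1,\dots,i_n$ and schools $s_1,\dots,s_n$ with one seat each. School $s_t$ ranks $i_t$ first, and the preferences of $i_t$ are listed from the top down to $s_t$. The \emph{diagonal} matching $\delta$, which assigns $i_t$ to $s_t$, is then stable. To prove that $\delta=\da(P)$, it is enough to find a blocking pair in every matching that Pareto-dominates $\delta$.

\begin{theorem}\label{thm:impossibility}
For every $n\ge5$ there are a problem $P\in\cP_n$ with $\cI^*(P)=n-1$ and a matching $\nu\in\cE(P)$ such that:
\begin{enumerate}
\item[(i)] $\nu$ improves two students and has exactly one blocking pair;
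\item[(ii)] every other member of $\cE(P)$ has this blocking pair and at least $N-3$ more.
\end{enumerate}
Consequently, if $b\le N-4$, every $b$-minimally unstable efficiency adjustment has improvement ratio $\frac{n-1}2$.
\end{theorem}

\begin{proof}
Let $h=\lfloor n/2\rfloor$, so that $2\le h\le n-3$ and $h(n-h)=N$. Preferences are
\begin{align*}
i_t&:\ s_{t+1},\ s_t &&(t<h),\\
i_h&:\ s_1,\dots,s_{h-1},\ s_{h+1},\ s_h,\\
i_{h+1}&:\ s_h,\ s_1,\dots,s_{h-1},\ s_{h+2},\ s_{h+1},\\
i_t&:\ s_1,\dots,s_h,\ s_{t+1},\ s_t &&(h+2\le t\le n-2),\\
i_{n-1}&:\ s_1,\dots,s_h,\ s_{n-1},\\
i_n&:\ s_1,\dots,s_n.
\end{align*}
The priority order of $s_h$ begins $i_h,i_n,i_{h+1}$, that of $s_{h+1}$ begins $i_{h+1},i_h$, and that of any other $s_t$ begins $i_t$. Each order continues with the remaining students by decreasing index. The case $n=7$ is shown below, with $\delta$ in bold.
\[
\begin{array}{ccccccc|ccccccc}
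\multicolumn{14}{c}{\text{Example 1}}\\ \hline
i_1&i_2&i_3&i_4&i_5&i_6&i_7&s_1&s_2&s_3&s_4&s_5&s_6&s_7\\ \hline
s_2&s_3&s_1&s_3&s_1&s_1&s_1&\bm{i_1}&\bm{i_2}&\bm{i_3}&\bm{i_4}&\bm{i_5}&\bm{i_6}&\bm{i_7}\\
\bm{s_1}&\bm{s_2}&s_2&s_1&s_2&s_2&s_2&i_7&i_7&i_7&i_3&i_7&i_7&i_6\\
&&s_4&s_2&s_3&s_3&s_3&i_6&i_6&i_4&i_7&i_6&i_5&i_5\\
&&\bm{s_3}&s_5&s_6&\bm{s_6}&s_4&i_5&i_5&i_6&i_6&i_4&i_4&i_4\\
&&&\bm{s_4}&\bm{s_5}&&s_5&i_4&i_4&i_5&i_5&i_3&i_3&i_3\\
&&&&&&s_6&i_3&i_3&i_2&i_2&i_2&i_2&i_2\\
&&&&&&\bm{s_7}&i_2&i_1&i_1&i_1&i_1&i_1&i_1
\end{array}
\]

\paragraph{The DA Matching.}
Nobody envies $i_n$ at $\delta$. Among the other students, the edges of $G^\delta$ are $i_t\to i_{t+1}$ for $t\le n-2$, and the descending edges $i_r\to i_u$ for $u\le h\le r\le n-1$ with $u<r$. After a descending edge, every route leads to $i_h$. A cycle therefore has exactly one descending edge, and the cycles are
\[
C(u,r)=(i_u\to i_{u+1}\to\dots\to i_r\to i_u),\qquad u\le h\le r\le n-1,\quad u<r.
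\]
All contain $i_h$, so only one can be executed. Each gives $s_h$ to a student ranked below $i_n$, which creates the blocking pair $(i_n,s_h)$. Hence $\delta=\da(P)$. The cycle $C(1,n-1)$ improves $n-1$ students.

\paragraph{Efficient Improvements.}
Let $\nu$ execute $C(h,h+1)$. It is the only member of $\cM(P)$ that gives $i_{h+1}$ her first choice, so it is efficient. By Lemma \ref{lem:basic}(b) and the priorities of $s_h$ and $s_{h+1}$, we have $B(\nu)=\{(i_n,s_h)\}$. In every other cycle $C(u,r)$ with $u>1$, student $i_r$ prefers $s_1$ to $s_u$, so executing $C(1,r)$ instead is a Pareto improvement. Thus every other member of $\cE(P)$ executes some $C(1,r)$.

\paragraph{Counting Blocking Pairs.}
Execute $C(1,r)$. For $2\le t\le h$, school $s_t$ is held by $i_{t-1}$. It forms a blocking pair with each of the $n-h$ students in $\{i_h,\dots,i_n\}\setminus\{i_r\}$, except that $(i_h,s_h)$ is not a blocking pair. School $s_1$ forms one with each of $i_{r+1},\dots,i_n$. Finally, $(i_n,s_t)$ is a blocking pair for $h+2\le t\le r$. The total is at least
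\[
\bigl[(h-1)(n-h)-1\bigr]+(n-r)+(r-h-1)=N-2 .
\]
This proves (i) and (ii). It follows that $\nu$ is the only setwise minimal matching and that every other $\mu\in\cE(P)$ has $e(\mu)\ge N-3$. A mechanism with budget $b\le N-4$ must select $\nu$.
\end{proof}

Counting blocking pairs offers no escape from this result. An efficiency adjustment that merely satisfies $|B(M(P))|\le(N-3)\,\beta(P)$ on $\cP_n$ must also select $\nu$, and so has the worst possible ratio. This is compatible with Theorem 3 of \citet{ko}, whose mechanism differs from EADA at a single problem.

\subsection{A General Possibility Result}
We now show that the impossibility ends just above $N$. Starting from any efficient improvement, we can enlarge the number of beneficiaries while bounding the number of new blocking pairs.

\begin{theorem}\label{thm:possibility}
Let $k$ be an integer with $2\le k\le n/10+1$. Given $P\in\cP_n$ and $\nu\in\cE(P)$, one can compute in polynomial time a matching $\mu\in\cE(P)$ with
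\[
|\cI(\mu)|\ge\min\{k,\cI^*(P)\}\qquad\text{and}\qquad|B(\mu)\setminus B(\nu)|\le N+\binom k2 .
\]
Taking $\nu$ to be the EADA matching yields a polynomial-time efficiency adjustment that is $\bigl(N+\binom k2\bigr)$-minimally unstable and has improvement ratio at most $\frac{n-1}k$.
\end{theorem}

For $H\subseteq I$, define
\[
\cF(H)=\{\mu\in\cM(P):|\cI(\mu)|\ge k\text{ and }\mu_i\succeq_i\nu_i\text{ for all }i\notin H\}.
\]
These are the matchings that meet the target while making only students in $H$ worse off than at $\nu$. The mechanism applies serial dictatorship to one of these sets, in the manner of the priority mechanisms of \citet{rsu}. The bound comes from the choice of the set and of the order.

\begin{algorithm}[H]
\caption{Enlarging an efficient improvement}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} a problem $P$, a matching $\nu\in\cE(P)$ and a target $k$.
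\State Replace $k$ by $\min\{k,\cI^*(P)\}$. If $|\cI(\nu)|\ge k$, return $\nu$.
\State Find an inclusion-minimal $H\subseteq I$ with $\cF(H)\ne\emptyset$.
\State Order the students with $H$ first. Order the others so that $i$ precedes $j$ whenever $i$ envies $j$ at $\nu$.
\State Starting from $\cF(H)$, let each student in turn keep only the remaining matchings that are best for her.
\State \Return the matching $\mu$ that is left.
\end{algorithmic}
\end{algorithm}

Step 3 is possible because $\cF(I)\ne\emptyset$, and Step 4 because $G^\nu$ is acyclic. The analysis uses a counting lemma. An \emph{arc} of a cyclically ordered finite set is a nonempty proper subset of consecutive points.

\begin{lemma}\label{lem:arcs}
Let $\lambda\ge0$ be an integer, and consider a family of distinct arcs on a circle of $m>3\lambda$ points. If every subfamily of pairwise disjoint arcs covers at most $\lambda$ points, then the family has at most $\binom{\lambda+1}2$ members.
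\end{lemma}

\begin{proof}
We begin with the usual Vitali covering argument. Go through the arcs by decreasing size, keeping each one that is disjoint from those already kept. Every arc meets a kept arc that is at least as long. The whole family therefore covers at most $3\lambda<m$ points. Cutting the circle at an uncovered point turns the arcs into integer intervals $[x,y]$.

Let $Y_t$ be the set of points that are the left end of at least $t$ intervals. The family has $\sum_{t\ge1}|Y_t|$ members. Suppose that $Y_t\ne\emptyset$, put $x^*=\max Y_t$, and start at $x=\min Y_t$. If some interval $[x,y]$ has $y<x^*$, select it, move $x$ to the first point of $Y_t$ after $y$, and repeat. Otherwise, the $t$ or more intervals that start at $x$ all end at or after $x^*$. The longest ends at or after $x^*+t-1$; select it and stop.

The selected intervals are disjoint. They cover $Y_t$ and the $t-1$ points after $x^*$, so $|Y_t|+t-1\le\lambda$. Summing over $t$ gives at most $\lambda+(\lambda-1)+\dots+1$ intervals.
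\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:possibility}]
The replacement in Step 2 keeps $k\ge2$ and can only lower the bound to be proved. We may therefore assume that $|\cI(\nu)|<k\le\cI^*(P)$.

\paragraph{Running Time and Efficiency.}
By Lemma \ref{lem:basic}(a), the members of $\cM(P)$ assign the students to the $n$ seats occupied under DA, counting seats at $s_\emptyset$. Join each student to the seats allowed for her in the definition of $\cF(H)$, with weight one if she prefers the school to her DA school and zero otherwise. Then $\cF(H)\ne\emptyset$ exactly when there is a perfect matching of weight at least $k$. This can be tested in polynomial time, even with the schools of some students fixed, and the maximum weight for $H=I$ is $\cI^*(P)$. Since $\cF(H)$ increases with $H$, Step 3 can start from $I$ and try to delete each student once. Step 5 takes at most $n^2$ tests.

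A matching that Pareto-dominates $\mu$ would belong to $\cF(H)$ and would eliminate $\mu$ in Step 5. So $\mu\in\cE(P)$. Moreover,
\begin{equation}\label{eq:hurt}
H=\{i:\nu_i\succ_i\mu_i\},
\end{equation}
because if some $i\in H$ had $\mu_i\succeq_i\nu_i$, then $\mu$ would belong to $\cF(H\setminus\{i\})$.

\paragraph{Movers and Shortcuts.}
Let $X=\{i:\mu_i\ne\nu_i\}$ be the set of \emph{movers}, which is nonempty. Put
\[
T=X\cap\cI(\mu),\qquad D=X\setminus\cI(\mu),\qquad Z=\cI(\mu)\setminus X,
\]
and write $m=|T|$, $z=|Z|$ and $\lambda=k-1-z$. Students in $Z$ are improved by $\nu$. So are students in $D$, since they have $\nu_i\ne\mu_i=\da_i(P)$. As $|\cI(\nu)|\le k-1$, we get
\begin{equation}\label{eq:D}
|D|\le\lambda .
\end{equation}

By Lemma \ref{lem:basic}(a), there is a permutation $\pi$ of $X$ with $\mu_i=\nu_{\pi(i)}$. Suppose that $i$ and $j$ lie on the same cycle of $\pi$ and that $i$ envies $j$ at $\mu$. We call the stretch
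\[
K(j,i)=\bigl(\pi(j),\pi^2(j),\dots,i\bigr)
\]
of that cycle a \emph{shortcut}. Its members can redistribute their own $\nu$-seats so that the last student $i$ receives $\nu_{\pi(j)}=\mu_j$ and the others receive their schools at $\mu$. Likewise, the members of a whole cycle of $\pi$ can redistribute their $\nu$-seats so that all receive their schools at $\mu$. A \emph{piece} is a shortcut or a whole cycle of $\pi$.

\medskip\noindent\textbf{Claim.} \emph{A family of pairwise disjoint pieces, other than the family of all cycles of $\pi$, contains at most $\lambda$ students of $T$.}
\medskip

Start from $\nu$ and redistribute the seats within each piece as described. Call the result $\mu'$. It differs from $\mu$, since the family contains a shortcut or omits a cycle. Each student $i$ receives either $\nu_i$ or a school at least as good as $\mu_i$. Hence $\mu'\in\cM(P)$, and $\mu'_i\succeq_i\nu_i$ for $i\notin H$. The matching $\mu'$ improves all of $Z$ and every student of $T$ who is in a piece. If the Claim fails, it improves at least $z+\lambda+1=k$ students, and so $\mu'\in\cF(H)$.

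Let $i$ be the first student in the order of Step 4 with $\mu'_i\ne\mu_i$. Step 5 gives $\mu_i\succ_i\mu'_i$. Thus $i$ is a mover who lies in no piece, and $\mu_i\succ_i\nu_i$. By \eqref{eq:hurt}, $i\notin H$.

The student $p=\pi^{-1}(i)$ precedes $i$ in the order. This is immediate if $p\in H$. Otherwise $\nu_i=\mu_p\succ_p\nu_p$, so $p$ envies $i$ at $\nu$. It follows that $\mu'_p=\mu_p\ne\nu_p$. Hence $p$ lies in a piece and is not the last student of a shortcut. But then $i=\pi(p)$ lies in the same piece. This contradiction proves the Claim.

\paragraph{Few Improved Movers.}
Suppose that $m\le3\lambda$, and write $\kappa=k-1$. Then $|\cI(\mu)|=m+z\le3\kappa\le n$. By Lemma \ref{lem:basic}(b) and (c), $|B(\mu)|$ is at most the number of pairs of students that meet $\cI(\mu)$. Therefore
\[
|B(\mu)|\le3\kappa(n-3\kappa)+\binom{3\kappa}2\le3\kappa n-\frac{9\kappa^2}2
=\frac{n^2}4+\frac{\kappa^2}2-\frac{(n-2\kappa)(n-10\kappa)}4 .
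\]
Since $n\ge10\kappa$, this is at most $N+\frac14+\frac{\kappa^2}2\le N+\binom k2$.

\paragraph{Many Improved Movers.}
Suppose that $m>3\lambda$. Then $\pi$ has only one cycle. Otherwise the Claim, applied to one cycle and then to the family of all the others, would give $m\le2\lambda$.

Place $T$ on a circle in the order induced by $\pi$. Whenever $i,j\in T$ and $i$ envies $j$ at $\mu$, the set $K(j,i)\cap T$ is an arc. This arc determines $i$, its last point, and $j$, the point before its first. Disjoint arcs come from disjoint shortcuts: if two shortcuts that end in $T$ share a student, they also share the first member of $T$ at or after that student. By the Claim and Lemma \ref{lem:arcs}, there are at most $\binom{\lambda+1}2$ envy edges within $T$.

Now take $(i,s)\in B(\mu)\setminus B(\nu)$ with a violator $j$. By Lemma \ref{lem:basic}(b), $j\in T\cup Z$. At least one of $i$ and $j$ is a mover, as otherwise $(i,s)\in B(\nu)$. The pair $\{i,j\}$ is thus of one of three kinds.
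\begin{itemize}
\item Exactly one member is in $T$. There are at most $m(n-m)\le N$ such pairs.
\item Both members are in $T$. There are at most $\binom{\lambda+1}2$ such pairs.
\item Neither is in $T$, so $j\in Z$ and $i\in D$. By \eqref{eq:D}, there are at most $\lambda z$ such pairs.
\end{itemize}
By Lemma \ref{lem:basic}(c),
\[
|B(\mu)\setminus B(\nu)|\le N+\binom{\lambda+1}2+\lambda z\le N+\binom{\lambda+z+1}2=N+\binom k2 .
\]
The last assertion of the theorem follows because the EADA matching is setwise minimal and $\cI^*(P)\le n-1$.
\end{proof}

The starting point in Theorem \ref{thm:possibility} is arbitrary. If we start from a matching with $\beta(P)$ blocking pairs and put $b=N+\binom k2$, the outcome has at most $\beta(P)+b\le(b+1)\beta(P)$ blocking pairs. The guarantee therefore also holds for additive and multiplicative cardinal budgets, although we make no claim about the time needed to find that starting point.

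\subsection{Tightness and the Resulting Trade-off}
Both terms of the bound in Theorem \ref{thm:possibility} are needed.

\begin{theorem}\label{thm:tight}
Let $n\ge7$ and $3\le k\le\lceil n/2\rceil$. There is a problem $P\in\cP_n$ with $\cI^*(P)=\lceil n/2\rceil$ and $\beta(P)=1$ in which every $\mu\in\cE(P)$ that improves at least $k$ students has
\[
e(\mu)\ge N+\binom k2-4 .
\]
\end{theorem}

\begin{proof}
Let $h=\lceil n/2\rceil\ge4$. Let $L_c$ be the list of the first $c$ entries of $(s_3,s_h,s_{h-1},\dots,s_4)$, taken to be empty if $c\le0$. Preferences are
\begin{align*}
i_1&:\ L_{k-2},\ s_2,\ s_1,\\
i_2&:\ L_{k-3},\ s_1,\ s_2,\\
i_3&:\ L_{k-3}\setminus\{s_3\},\ s_4,\ s_1,\ s_3,\\
i_t&:\ L_{k-t},\ s_{t+1},\ s_t&&(4\le t<h),\\
i_h&:\ s_3,\ s_h,\\
i_t&:\ s_1,\dots,s_h,\ s_t&&(t>h).
\end{align*}
For $t\ge3$, the entries of $L_{k-t}$ other than $s_3$ have index at least $h-k+t+2\ge t+2$, so no school is listed twice. Call an edge of $G^\delta$ a \emph{jump} if it comes from one of the lists $L_c$. Let $\mu^\circ$ execute the cycles
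\[
(i_1\to i_2\to i_1)\qquad\text{and}\qquad(i_3\to i_4\to\dots\to i_h\to i_3).
\]
Each $s_t$ ranks $i_t$ first and, if $t\le h$, ranks its holder at $\mu^\circ$ last. The order of $s_1$ begins $i_1,i_3$, and that of $s_3$ begins $i_3,i_n,i_1$. The remaining priorities are arbitrary.

\paragraph{The DA Matching and Minimal Instability.}
Students with index above $h$ are envied by nobody at $\delta$, so they never trade. Among the others, only $i_1$ envies $i_2$, only $i_2$ and $i_3$ envy $i_1$, and every edge into $\{i_4,\dots,i_h\}$ raises the index. Hence $(i_1\to i_2\to i_1)$ is the only cycle that avoids $i_3$. It creates the blocking pair $(i_n,s_2)$, and every cycle through $i_3$ creates $(i_n,s_3)$. So $\delta=\da(P)$. A member of $\cM(P)$ in which $i_3$ does not trade is Pareto-dominated by $\mu^\circ$. Thus $(i_n,s_3)$ blocks every member of $\cE(P)$.

Let $\nu$ execute $(i_1\to i_3\to i_1)$. A matching that weakly Pareto-dominates $\nu$ leaves $i_1$ at her first choice $s_3$. Then $i_2$ stays at $s_2$, school $s_1$ goes to $i_3$, and no further cycle is available. So $\nu$ is efficient. The priorities give $B(\nu)=\{(i_n,s_3)\}$. Therefore $\beta(P)=1$, and $e(\mu)=|B(\mu)|-1$ for every $\mu\in\cE(P)$.

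\paragraph{Improvements That Use a Jump.}
An executed jump lies on the cycle through $i_3$. Follow that cycle from $i_3$ to its first jump. After a jump to an entry of $L_c$, indices increase until the cycle returns to $i_3$. So at most $c$ more students are visited, including $i_3$.

If the first jump is made by $i_1$ or $i_2$, the cycle has at most $1+(k-2)$ or $2+(k-3)$ students respectively, and no other cycle is disjoint from it. If it is made by $i_t$ with $t\ge3$, the cycle has at most $(t-3)+(k-t)=k-3$ students, and at most two others trade. In every case, at most $k-1$ students improve.

\paragraph{Improvements That Use No Jump.}
The only cycles without jumps are the two executed by $\mu^\circ$. Hence $\cI^*(P)=h$, and $\mu^\circ$ is the only member of $\cE(P)$ that improves at least $k$ students. At $\mu^\circ$, each of $s_1,\dots,s_h$ is held by its lowest-priority student. The students with index above $h$ therefore form $h(n-h)=N$ blocking pairs, and each jump gives one more. For $k\ge4$, the number of jumps is
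\[
(k-2)+(k-3)+(k-4)+\sum_{t=4}^{k}(k-t)=\binom k2-3 .
\]
For $k=3$ there is one jump, and $\binom k2-3=0$. In both cases $e(\mu^\circ)\ge N+\binom k2-4$.
\end{proof}

For $3\le k\le n/10+1$, Theorems \ref{thm:possibility} and \ref{thm:tight} determine the budget needed to guarantee $k$ beneficiaries to within four blocking pairs. We can now translate this into improvement ratios.

\begin{corollary}\label{cor:frontier}
Let $n\ge20$.
\begin{enumerate}
\item[(i)] The smallest $b$ with $\rho^*(n,b)<\frac{n-1}2$ lies between $N-3$ and $N+3$.
\item[(ii)] If $3\le k\le n/10+1$ and $\binom k2\le b-N<\binom{k+1}2$, then
\[
\frac n{2(k+1)}\le\rho^*(n,b)\le\frac{n-1}k .
\]
\item[(iii)] For $0\le b\le\binom n2$, the value $\rho^*(n,b)$ is within absolute constant factors of $n/\sqrt{1+\max\{b-N,0\}}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Theorem \ref{thm:impossibility} and from Theorem \ref{thm:possibility} with $k=3$. Theorem \ref{thm:possibility} also gives the upper bound in (ii). For the lower bound, note that $k+2\le\lceil n/2\rceil$ and $b<N+\binom{k+2}2-4$. In the problem of Theorem \ref{thm:tight} with target $k+2$, a mechanism with budget $b$ improves at most $k+1$ students when $\lceil n/2\rceil$ could gain.

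Part (ii) proves (iii) on its range, where $k$ is of order $\sqrt{b-N}$. For the other budgets, we use that $\rho^*$ is nonincreasing in $b$. If $b<N+3$, then $n/8\le\rho^*(n,b)\le n/2$. Above the range of (ii), $b-N$ is of order $n^2$, and taking $k=\lfloor n/10\rfloor+1$ gives $1\le\rho^*(n,b)<10$.
\end{proof}

Finally, we find the exact budget at which the trade-off disappears.

\begin{proposition}\label{prop:one}
For $n\ge5$, we have $\rho^*(n,b)=1$ if and only if $b\ge\binom n2-2$.
\end{proposition}

\begin{proof}
\emph{Sufficiency.} Let $P\in\cP_n$ and $\mu\in\cE(P)$. Since $G^\mu$ is acyclic, some improved student $i$ is envied by no improved student. By Lemma \ref{lem:basic}(a), an improved student $j$ has moved into the DA school of $i$. Neither of them envies the other, so Lemma \ref{lem:basic}(c) gives $|B(\mu)|\le\binom n2-1$. By \eqref{eq:cardinal}, $e(\mu)\le\binom n2-2$. This budget thus allows every member of $\cE(P)$, including one that improves $\cI^*(P)$ students.

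\emph{Necessity.} Take the preferences
\begin{align*}
i_1&:\ s_3,\dots,s_{n-1},\ s_2,\ s_1,\\
i_t&:\ s_1,\ s_{t+2},\dots,s_{n-1},\ s_{t+1},\ s_t&&(2\le t\le n-2),\\
i_{n-1}&:\ s_1,\ s_{n-1},\\
i_n&:\ s_1,\dots,s_n,
\end{align*}
and let $\mu^\circ$ execute $(i_1\to i_2\to\dots\to i_{n-1}\to i_1)$. Each $s_t$ ranks $i_t$ first and, if $t<n$, ranks its holder at $\mu^\circ$ last. The order of $s_1$ begins $i_1,i_n,i_3$, and that of $s_3$ begins $i_3,i_1$.

Every cycle of $G^\delta$ avoids $i_n$, passes through $i_1$, and visits its other students by increasing index. It creates the blocking pair $(i_n,s_1)$. Hence $\delta=\da(P)$, and only $\mu^\circ$ improves $n-1$ students. The exchange between $i_1$ and $i_3$ gives both their first choices, so it is efficient, and its only blocking pair is $(i_n,s_1)$. At $\mu^\circ$, every student forms a blocking pair with every school she desires. Therefore
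\[
e(\mu^\circ)=|B(\mu^\circ)|-1=(n-1)+(n-3)+\sum_{t=2}^{n-2}(n-1-t)-1=\binom n2-2. \qedhere
\]
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
The conflict found by \citet{ko} extends far beyond exact minimality. Among deterministic efficient mechanisms that dominate DA, the improvement ratio stays at its worst value until about $n^2/4$ additional blocking pairs are allowed. Past that point, a further $\binom k2$ pairs secure $k$ beneficiaries whenever feasible, for $k$ up to a tenth of the market, and this cost is exact up to an additive constant.

We leave three questions open. The first is to close the gap of roughly a factor of two in Corollary \ref{cor:frontier}(ii), which arises because only half of the students are improvable in the problem of Theorem \ref{thm:tight}. The second is to find the cost of guaranteeing $k$ beneficiaries for all $k>n/10+1$. The third is to locate the threshold when preference lists are short or schools are few.

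\begin{thebibliography}{10}

\bibitem[Afacan et~al.(2022)]{afacan}
Afacan, Mustafa O\u{g}uz, Umut Dur, A.~Arda Gitmez, and \"Ozg\"ur Y{\i}lmaz (2022), ``Improving the deferred acceptance with minimal compromise.'' arXiv:2205.00032.

\bibitem[Do\u{g}an and Ehlers(2021)]{doganehlers}
Do\u{g}an, Battal and Lars Ehlers (2021), ``Minimally unstable Pareto improvements over deferred acceptance.'' \emph{Theoretical Economics}, 16(4), 1249--1279.

\bibitem[Gale and Shapley(1962)]{gs}
Gale, David and Lloyd~S. Shapley (1962), ``College admissions and the stability of marriage.'' \emph{American Mathematical Monthly}, 69(1), 9--15.

\bibitem[Kesten(2010)]{kesten}
Kesten, Onur (2010), ``School choice with consent.'' \emph{Quarterly Journal of Economics}, 125(3), 1297--1348.

\bibitem[Knipe and Ortega(2025)]{ko}
Knipe, Taylor and Josu\'e Ortega (2025), ``The trade-off between minimal instability and larger improvements over deferred acceptance.'' arXiv:2504.12871. First version titled ``Improvable students in school choice.''

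\bibitem[Ortega and Arribillaga(2026)]{oa}
Ortega, Josu\'e and R.~Pablo Arribillaga (2026), ``Justifiable priority violations.'' arXiv:2604.06396.

\bibitem[Ortega et~al.(2024)]{ortega}
Ortega, Josu\'e, Gabriel Ziegler, R.~Pablo Arribillaga, and Geng Zhao (2024), ``The large and likely inefficiency of stable matching mechanisms.'' arXiv:2407.19831.

\bibitem[Roth et~al.(2005)]{rsu}
Roth, Alvin~E., Tayfun S\"onmez, and M.~Utku \"Unver (2005), ``Pairwise kidney exchange.'' \emph{Journal of Economic Theory}, 125(2), 151--188.

\bibitem[Tang and Yu(2014)]{tangyu}
Tang, Qianfeng and Jingsheng Yu (2014), ``A new perspective on Kesten's school choice with consent idea.'' \emph{Journal of Economic Theory}, 154, 543--561.

\bibitem[Tang and Zhang(2021)]{tangzhang}
Tang, Qianfeng and Yongchao Zhang (2021), ``Weak stability and Pareto efficiency in school choice.'' \emph{Economic Theory}, 71, 533--552.

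\end{thebibliography}
\end{document}
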